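# Zeros of the mgf of log-squared returns and Semi-GARCH estimation without smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex zeros of the joint moment generating function of a log-squared GARCH(1,1) process are studied. It is shown that they come arbitrarily close to the real space, and that the transforms weighted by the conditional variance and by its square can vanish at the same point. A bounded scale function does not move such a zero, and the GARCH coefficients are rational functions of cross-ratios of gradients taken there. This yields a data-driven estimator for the Semi-GARCH model which is $\sqrt n$-consistent and asymptotically normal, uniformly over all scale sequences obeying a given bound. The scale need not be smooth, the innovation law is unknown, and the returns may have infinite variance. It is also shown that neither a bound on the scale nor the power tail of the GARCH process can be dispensed with.

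## 1 Introduction

In a Semi-GARCH model (Feng, 2004; Engle and Rangel, 2008) a stationary GARCH process is multiplied by a deterministic scale function. Feng and Härdle (2020), hereafter FH20, take logarithms of the squared returns, so that the scale becomes an additive trend, and remove this trend by a P-spline. They show that the mgf (moment generating function) of the log-errors exists. They also remark that the GARCH coefficients fitted after optimal smoothing are not $\sqrt n$-consistent.

A trend acts on the mgf of the log-data by multiplication, and therefore cannot remove a complex zero. This suggests a question which seems not to have been asked. *Does the joint mgf of the log-errors have zeros, and how much of the GARCH model can be read from them?* We show that it has, and that they determine both coefficients of a GARCH(1,1) model at the parametric rate. The scale function is never estimated and may be any bounded sequence.

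The $\sqrt n$-theory known to us relies on a smooth scale. See Hafner and Linton (2010), Truquet (2017) for ARCH models, and Jiang et al. (2021), which is the closest work. The latter assumes a twice continuously differentiable scale, an undersmoothing bandwidth and more than four moments of the returns. Li et al. (2026) require the same smoothness for a real-time GARCH model.

There are good reasons to expect that some smoothness is needed. Neglected scale changes imitate persistence (Mikosch and Stărică, 2004). With Gaussian errors and a trend of Hölder order $s<1/4$, even the error variance can only be estimated at the rate $n^{-2s}$ (Wang et al., 2008). For log-squared GARCH errors there turns out to be no such threshold.

Three known ideas enter our approach. Exact moment conditions free of incidental parameters are the subject of functional differencing (Bonhomme, 2012). Complex zeros of transforms are used by Gassiat et al. (2022) to separate a signal from an unknown noise with independent components. That competing phases force zeros towards the real axis goes back to Yang and Lee (1952); see also Biskup et al. (2004). Our contributions are the existence of simultaneous zeros for GARCH processes, the cross-ratio formulas and the resulting estimator.

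Section 2 treats the zeros and Section 3 the estimator. The role of the assumptions is examined in Section 4, and Section 5 lists limitations. All proofs are collected in the appendix.

## 2 The mgf of the log-data

### 2.1 The additive model with an arbitrary trend

Let the centered returns be
$$r_t=e^{m_t/2}\xi_t,\qquad \xi_t=\sqrt{h_t}\,\varepsilon_t,\qquad h_t=1+\alpha\xi_{t-1}^2+\beta h_{t-1},\qquad t=1,\dots,n,\tag{1}$$
where $\xi_t$ is strictly stationary and the GARCH intercept is absorbed into $m_t$. Put
$$Z_t=\varepsilon_t^2,\qquad X_t=\xi_t^2,\qquad A_t=\alpha Z_t+\beta,\qquad \Lambda(s)=E(A^s).$$
Then $h_{t+1}=1+A_th_t$, and $\ln r_t^2=m_t+\zeta_t$ with $\zeta_t=\ln X_t$.

Two cases are treated together. For $d=1$ the parameter $\theta$ is the persistence $\phi=\alpha+\beta$. For $d=2$ it is $\theta=(\alpha,\beta)'$.

**A1.** *The $m_t$ are non-random, may depend on $n$, and lie in a fixed interval of known length $B$.*

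**A2.** *The $\varepsilon_t$ are i.i.d. with a bounded density and $EZ=1$. Moreover $\alpha,\beta>0$, and $\Lambda(\kappa)=1$, $\Lambda(\kappa+\delta)<\infty$ for some $\kappa,\delta>0$.*

**A3.** *$E|\varepsilon_1|^{4d+\delta}<\infty$ for some $\delta>0$.*

A1 allows a jump at every time point. By conditioning, it also covers a bounded random trend which is independent of the innovations.

A2 holds for every strictly stationary model with $\alpha,\beta>0$ and normal, $t$- or *ged*-innovations, skewed or not. Indeed, in these cases $\Lambda'(0)<0$ and $\Lambda$ tends to infinity at the right end of its domain. The condition $\alpha+\beta<1$ is not required, and $\kappa$ is unknown.

Under A2, $\psi=\ln\Lambda$ is finite and strictly convex on $(-\infty,\kappa+\delta]$, and it is negative exactly on $(0,\kappa)$. Let $\pi$ be the law of $h_t$. We use the theorem of Kesten (1973) and Goldie (1991, Theorem 4.1): if $\ln A$ is non-arithmetic, $EA^\kappa=1$ and $E(A^\kappa\ln^+A)<\infty$, as is the case here, then
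$$u^\kappa\,\pi(u,\infty)\to c_*\in(0,\infty)\qquad (u\to\infty).\tag{2}$$

### 2.2 The effect of the trend

For $a\in\mathbb C^L$ write $\sigma_i=\operatorname{Re}(a_1+\dots+a_i)$, and let
$$\Omega_L=\{a:\ \operatorname{Re}a_i>-1/8\ \text{ and }\ \sigma_i<0\ \text{ for all } i,\quad \sigma_L<-d\}.$$
On this set define
$$W_t(a)=\exp\Big(\sum_{i=1}^La_i\zeta_{t-i}\Big),\qquad G_j(a)=E[h_t^jW_t(a)],\qquad \mathbf G=(G_0,\dots,G_d)'.$$
Thus $G_0$ is the joint mgf of the log-errors.

Put $\nu=EZ^2$, $\chi=E(ZA)$ and $\varrho=EA^2$. The recursion for $h_t$ gives
$$E[V_{b,t}\mid \varepsilon_s,\ s<t]=C_{b0}+C_{b1}h_t+C_{b2}h_t^2$$
for the monomials $V_{b,t}$ in Table 1. For $d=1$ only $b=0,1,3,4$ are used.

**Table 1.** Monomials and the coefficients of their conditional means

| $b$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $V_{b,t}$ | $1$ | $X_t$ | $X_t^2$ | $X_{t+1}$ | $X_{t+2}$ | $X_tX_{t+1}$ | $X_{t+1}^2$ | $X_{t+1}X_{t+2}$ |
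| $C_{b0}$ | 1 | 0 | 0 | 1 | $1+\phi$ | 0 | $\nu$ | $1+\chi$ |
| $C_{b1}$ | 0 | 1 | 0 | $\phi$ | $\phi^2$ | 1 | $2\nu\phi$ | $\phi(1+2\chi)$ |
| $C_{b2}$ | 0 | 0 | $\nu$ | 0 | 0 | $\chi$ | $\nu\varrho$ | $\chi\varrho$ |

The quantity $V_{b,t}W_t(a)$ is a product of powers of the $X_s$. Let $Y_{b,t}(a)$ be the same product formed with $r_s^2$, and $p_{b,t}(a)$ the one formed with $e^{m_s}$. Denote their averages over $L<t\le n-2$ by $\hat N_b(a)$ and $\bar p_b(a)$. Each $\hat N_b(a)$ is a value of the empirical joint mgf of the log-data.

**Lemma 1.** *Under A1–A3 the $G_j$ are holomorphic on $\Omega_L$, and*
$$N_b(a):=E\hat N_b(a)=\bar p_b(a)\sum_{j=0}^dC_{bj}G_j(a).\tag{3}$$
*If $B\|\operatorname{Im}a\|_1\le1$, then $|\bar p_b(a)|\ge\frac12\min_t|p_{b,t}(a)|$.*

Near the real space the trend therefore neither creates nor destroys zeros. The difficulty is to find zeros there, since all $G_j$ are positive at real points.

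### 2.3 Existence of zeros

A zero of a holomorphic map into $\mathbb C^{d+1}$ is called *regular* if the Jacobian has rank $d+1$ at that point.

**Theorem 1.** *Let A2 and A3 hold. For every $\epsilon>0$ there are an integer $L$ and a regular zero $a^*\in\Omega_L$ of $\mathbf G$ with $\|\operatorname{Im}a^*\|_1<\epsilon$.*

The idea of the proof is as follows. The exponents reward paths on which the volatility was exponentially large in the past and is back to normal at time $t$. There are $d+2$ types of such paths, distinguished by the period in which the burst begins, and their contributions are tuned to be of equal order. Imaginary parts of order $1/L$ then rotate these contributions against each other until they cancel.

## 3 The estimation algorithm

### 3.1 The coefficients as cross-ratios

The position of a zero depends on the unknown innovation law. However, all the hypersurfaces $\{N_b=0\}$ pass through a zero of $\mathbf G$, and the relative position of their tangent planes determines $\theta$.

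Restrict all functions to an affine family $a(w)$, $w\in\mathbb C^{d+1}$. Suppose a system $(F_b)$ of holomorphic functions and a regular zero $w^*$ of $(F_0,\dots,F_d)$ are given. Define $\gamma_{bj}$ by $\nabla F_b(w^*)=\sum_{j=0}^d\gamma_{bj}\nabla F_j(w^*)$, and put
$$Q_1=\frac{\gamma_{40}\gamma_{31}}{\gamma_{41}\gamma_{30}},\qquad Q_2=\frac{\gamma_{30}\gamma_{71}}{\gamma_{31}\gamma_{70}},\qquad Q_3=\frac{\gamma_{51}\gamma_{62}}{\gamma_{52}\gamma_{61}}.\tag{4}$$
For $d=1$ only $Q_1$ and the first formula below are used.

**Lemma 2.** *Let $w^*$ be a regular zero of $\mathbf G(a(w))$. Let $F_b=q_b\sum_jC_{bj}G_j$, where the $q_b$ are holomorphic and $q_b(w^*)\neq0$. Then*
$$\phi=\frac1{Q_1-1},\quad \chi=\frac{Q_2-1}{2-Q_2},\quad \varrho=2\phi\chi Q_3,\quad \alpha=\frac{\varrho-\phi^2}{\chi-\phi},\quad \beta=\phi-\alpha.\tag{5}$$

By (3), these identities hold exactly for $F_b=N_b$, whatever the trend is.

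### 3.2 The main algorithm

It remains to locate a zero from the data. A *slice* consists of an integer $L$ and an affine map $a:\mathbb C^{d+1}\to\mathbb C^L$ with coefficients in $\mathbb Q+i\mathbb Q$, such that $a(w)\in\Omega_L$ and $B\|\operatorname{Im}a(w)\|_1<1$ for $|w|\le4$. Fix a list of all slices. It depends only on $B$ and $d$. Write $\hat{\mathbf N}=(\hat N_0,\dots,\hat N_d)'$.

1. Consider the first $n$ slices of the list, omitting those with $L>n/2$.
2. On each of them call $w$ a *stable root* if $|w|\le1+1/\ln n$, $\hat{\mathbf N}(w)=0$ and $|\det\nabla\hat{\mathbf N}(w)|\ge1/\ln n$.
3. Select the first slice with exactly one stable root.
4. Evaluate (4) and (5) with $F_b=\hat N_b$ at this root. Denote the resulting value of $\theta$ by $\Theta(\hat N)$, and put $\hat\theta=\operatorname{Re}\Theta(\hat N)$.

If a step fails, put $\hat\theta=0$. To estimate the variance, let $Y_t=(Y_{b,t})_b$, and let $\hat\eta_t$ be the derivative of $\operatorname{Re}\Theta(\hat N+uY_t)$ at $u=0$. With $M_n=\lceil\ln n\rceil$ define the lag-window estimator
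$$\hat\Sigma_n=n^{-1}\sum_{s,t}(1-|s-t|/M_n)_+\,\hat\eta_s\hat\eta_t'.$$

**Theorem 2.** *Let A2 and A3 hold. The following statements hold uniformly over all trends satisfying A1.*

*i) $\hat\theta-\theta=O_p(n^{-1/2})$.*

*ii) There are bounded matrices $\Sigma_n$, depending on the trend, such that the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta-\theta)$ and $N(0,\Sigma_n)$ tends to zero.*

*iii) $\hat\Sigma_n-\Sigma_n=o_p(1)$.*

The rate is optimal, because it is already optimal for a Gaussian GARCH model with constant scale, which is locally asymptotically normal (Drost and Klaassen, 1997). No detrending is needed in iii), because the influence function has mean zero at each single time point.

## 4 The role of the assumptions

The next result determines how fast the range of the trend may grow. It also shows that the existence of $\kappa$ in A2 cannot be dropped.

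**Theorem 3.** *i) Let A2 and A3 hold, and let $|m_t|\le B_n/2$ with known $B_n=o(\ln n)$. Then there is an estimator with $\tilde\theta-\theta=O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$, uniformly in the trend.*

*ii) Let two distinct pairs $(\alpha,\beta)$ satisfy A2 with the same symmetric innovation law. There is a constant $C$ with the following property. If all trends with $|m_t|\le C\ln n$ are allowed, the two worst-case error probabilities of any test between the pairs add up to at least $1-o(1)$.*

*iii) Let the innovations be symmetric with $0<z_-\le Z\le z_+$, and let both pairs satisfy $\alpha z_++\beta<1$, so that no $\kappa$ exists. Then the conclusion of ii) holds for trends bounded by a sufficiently large constant.*

Thus the ratio of the largest to the smallest scale may be $n^{o(1)}$, but not an arbitrary power of $n$.

## 5 Concluding remarks

Smoothness of the scale function is needed to estimate that function, but not to estimate the GARCH coefficients at the parametric rate. The zeros of the mgf of the log-data carry enough information, and they exist because of the power tail (2).

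The results are theoretical. The lags and variance constants supplied by the proof are large, and the algorithm is not proposed as a practical replacement for smoothing. The convergence is uniform in the trend but pointwise in $(\alpha,\beta)$ and the innovation law. We do not claim that $\hat\theta$ is efficient or that $\Sigma_n$ is non-singular. Higher orders, an unknown mean, and $\sqrt n$-estimation of both coefficients with fewer innovation moments remain open.

## Appendix. Auxiliary results and proofs

Put $K=d+1$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on the trend, or on the integer $l$ below. We use a standard form of Newton's method.

**Lemma A.1.** *Let $\mathbf F$ be a holomorphic map from the ball $|w-w_0|<1$ in $\mathbb C^K$ to $\mathbb C^K$, with $|\mathbf F|\le C_0$ and $|\det\nabla\mathbf F(w_0)|\ge\Delta$, where $0<\Delta\le1$. There is $c=c(C_0,K)$ such that, if $|\mathbf F(w_0)|\le c^2\Delta^2$, then $\mathbf F$ has exactly one zero in $|w-w_0|\le c\Delta$. This zero is regular and lies within $|\mathbf F(w_0)|/(c\Delta)$ of $w_0$.*

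Indeed, Cauchy's estimates bound the second derivatives near $w_0$ and give $\|\nabla\mathbf F(w_0)^{-1}\|\le C/\Delta$. For small $c$, the map $w\mapsto w-\nabla\mathbf F(w_0)^{-1}\mathbf F(w)$ is therefore a $\frac12$-contraction of that ball into itself.

**Proof of Lemma 1.** Since $h_t\ge1$ and $\alpha,\beta>0$, we have
$$c(1+Z_t)\le h_{t+1}/h_t\le C(1+Z_t).$$
Hence the $V_{b,t}$ in use are at most $Ch_t^d\prod_{i=0}^2(1+Z_{t+i})^d$. With $\sigma_0=0$,
$$h_t^d|W_t(a)|=h_{t-L}^{d+\sigma_L}\prod_{i=1}^LZ_{t-i}^{\operatorname{Re}a_i}\Big(\frac{h_{t-i+1}}{h_{t-i}}\Big)^{d+\sigma_{i-1}}.$$
On $\Omega_L$ the first factor is at most one. Treating $Z_{t-i}\le1$ and $Z_{t-i}>1$ separately, we obtain
$$(h_t^d+V_{b,t})|W_t(a)|\le C^{L(1+\|a\|_1)}\prod_{i=-2}^L\big(Z_{t-i}^{-1/8}+Z_{t-i}^d\big)\tag{A.1}$$
for every value $h_{t-L}\ge1$. By A3 and the bounded density, the right side is in $L^p$ for some $p\in(2,4)$. Thus the $G_j$ are holomorphic, and (3) follows from Table 1.

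If $B\|\operatorname{Im}a\|_1\le1$, the arguments of the numbers $p_{b,t}(a)$ lie in an arc of length one. The last assertion follows from $\cos\frac12>\frac12$. $\Diamond$

**Weak dependence.** The derivative of $V_{b,t}W_t(a)$ with respect to $\ln h_{t-L}$ is at most $d+\|a\|_1$ times the right side of (A.1), which is independent of $h_{t-L}$.

Define $Y_{b,t}^{(M)}$ by cutting the series $h_{t-L}=\sum_{k\ge0}A_{t-L-1}\cdots A_{t-L-k}$ after $k=M$. It depends only on $Z_{t-L-M},\dots,Z_{t+2}$. For $0<s<\min(1,\kappa)$, the omitted part of the series has $s$-th moment $\Lambda(s)^{M+1}Eh^s$, and $\Lambda(s)<1$. Therefore, with $\Xi=\exp\{C(L+\max_t|m_t|)(1+\|a\|_1)\}$,
$$\|Y_{b,t}\|_{L^p}\le\Xi,\qquad \|Y_{b,t}-Y^{(M)}_{b,t}\|_{L^p}\le\Xi e^{-cM}.\tag{A.2}$$
The same bounds hold for suprema over bounded subsets of $\Omega_L$. Summing covariances and enlarging $C$, we get for $L\le n/2$
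$$E|\hat N_b(a)-N_b(a)|^2\le\Xi/n.\tag{A.3}$$

**Proof of Theorem 1.** For functions on $[1,\infty)$ define
$$T_xg(h)=E[(hZ)^xg(1+Ah)],\qquad P=T_0,\qquad \mathcal M(g;s)=\int_1^\infty g(h)h^{-s-1}dh.$$
By the Markov property, $G_j(a)=\pi(T_{a_L}\cdots T_{a_1}h^j)$. Also $P^lg(h)=Eg(U_l+\Pi_lh)$, where $\Pi_i=A_1\cdots A_i$ and $U_l=\sum_{i=0}^{l-1}\Pi_i$.

Call $g>0$ *log-Lipschitz* if $\ln g$ is a Lipschitz function of $\ln h$. For real $x$, the operator $T_x$ increases the Lipschitz constant by at most $|x|$. All functions to which $P$ and $T_x$ are applied below are thus log-Lipschitz uniformly in $l$. For $s$ in a bounded set they satisfy
$$|g'(h)|\le Cg(h)/h,\qquad g(h)\le C\mathcal M(g;s)h^s.\tag{A.4}$$

Fix an integer $z\ge\kappa+d+3$, and put $f_j=T_{-1/10}^{10z}h^j$ for $0\le j\le d$. As $1+Ah$ is comparable to $(1+Z)h$, we have $ch^{j-z}\le f_j(h)\le Ch^{j-z}$.

*Step 1: descent from a high level.* For $0<\operatorname{Re}\lambda<z-j$ put $J_\lambda(u)=\int_0^\infty f_j(u+x)x^{\lambda-1}dx$. This function is holomorphic in $\lambda$. It is bounded and Lipschitz in $u\ge1$, locally uniformly in $\lambda$. For $\lambda$ near the real axis, substituting $x=\Pi_lh$ gives
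$$\int_0^\infty Ef_j(U_l+\Pi_lh)\,h^{\lambda-1}dh=E[\Pi_l^{-\lambda}J_\lambda(U_l)]=:\Lambda(-\lambda)^l\,\omega_{j,l}(\lambda).\tag{A.5}$$

Fix a real $\lambda^\circ\in(0,z-j)$ and let $s=\min(1,\lambda^\circ)$. Since $U_{l+1}=U_l+\Pi_l$ does not involve $A_{l+1}$,
$$|\omega_{j,l+1}(\lambda)-\omega_{j,l}(\lambda)|\le C\,\big[\Lambda(s-\operatorname{Re}\lambda)/|\Lambda(-\lambda)|\big]^l.$$
The bracket is smaller than one near $\lambda^\circ$, because $\Lambda$ is strictly decreasing on $(-\infty,0]$. So $\omega_{j,l}$ converges locally uniformly to a real-analytic function $\omega_j$ on $(0,z-j)$.

For real $\lambda$, $\omega_{j,l}(\lambda)$ is the mean of $J_\lambda(U_l)$ when the law of each $A_i$ is tilted by $A^{-\lambda}$. This tilt makes $U_l$ stochastically smaller. Since $J_\lambda(u)\ge c\,\mathrm{Beta}(\lambda,z-j-\lambda)u^{-z}$, we get
$$\omega_j(\lambda)\ge c\,\mathrm{Beta}(\lambda,z-j-\lambda)\,Eh^{-z}.$$
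Hence $\omega_j$ is positive and tends to infinity at $z-j$.

It follows that $\omega_0,\dots,\omega_d$ are linearly independent on every open subinterval of $(0,z-d)$. Indeed, a linear relation with largest index $j$ would extend to $(0,z-j)$, and only $\omega_j$ would be unbounded at the right end.

*Step 2: choice of the exponents.* Take $0<\rho<\min(1,\kappa)$. If $\kappa>1$, take it so small that $s>1$ and $\Lambda(s)\ge\Lambda(1)$ for $s\in[\kappa-\rho,\kappa]$. Put $I=(1,1+\rho)$ and $\boldsymbol\omega=(\omega_0,\dots,\omega_d)'$.

By Step 1, the determinant of $K$ values of $\boldsymbol\omega$ is a non-zero analytic function on $I^K$. We can therefore choose $\lambda_0<\dots<\lambda_K$ in $I$ such that
$$\text{any } K \text{ of the vectors } \boldsymbol\omega(\lambda_0),\dots,\boldsymbol\omega(\lambda_K) \text{ are linearly independent.}\tag{A.6}$$

Let $\Psi_0(\lambda)=\psi(-\lambda)$ and $\Psi_*=\Psi_0(\lambda_0)>0$. For $k=1,\dots,K$ and $\lambda\ge\lambda_{k-1}$ define
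$$\tau_k=\frac{\Psi_{k-1}(\lambda_k)-\Psi_*}{-\psi(\kappa+\lambda_{k-1}-\lambda_k)},\qquad \Psi_k(\lambda)=\Psi_{k-1}(\lambda)+\tau_k\psi(\kappa+\lambda_{k-1}-\lambda).$$
Then $\Psi_k(\lambda_{k-1})=\Psi_k(\lambda_k)=\Psi_*$. Induction and strict convexity give $\tau_k>0$ and
$$\Psi_k<\Psi_*\text{ on }(\lambda_{k-1},\lambda_k),\qquad \Psi_k>\Psi_*\text{ on }(\lambda_k,\infty),\qquad \Psi_k'(\lambda_k)>0.\tag{A.7}$$

Put $l_0=l$ and $l_k=\lfloor\tau_kl\rfloor$, and let $l\to\infty$ along a sequence on which all $\tau_kl-l_k$ converge. For $w\in\mathbb C^K$ put
$$\tilde\lambda_{-1}=\lambda_{-1}=-\kappa,\qquad \tilde\lambda_0=\lambda_0,\qquad \tilde\lambda_k=\lambda_k+w_k/l\quad(k\ge1),\qquad x_k=\tilde\lambda_k-\tilde\lambda_{k-1}.$$
Let $a(w)$ consist of $10z$ entries $-1/10$, followed for $k=0,\dots,K$ by $l_k$ zeros and the entry $x_k$. For bounded $w$ and large $l$,
$$\operatorname{Re}a_i\ge-1/10,\qquad \sigma_i\le-1/10,\qquad \sigma_L\le-d-1,\tag{A.8}$$
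so that $a(w)\in\Omega_L$. For fixed $j$ we have $G_j(a(w))=\pi(g_K)$, where
$$\tilde g_0=P^lf_j,\qquad g_k=T_{x_k}\tilde g_k,\qquad \tilde g_k=P^{l_k}g_{k-1}.$$

Until Step 5 let $w$ be real and fixed. Define
$$\Phi_k(\lambda)=\prod_{i=0}^k\Lambda(\kappa+\tilde\lambda_{i-1}-\lambda)^{l_i},\qquad \Phi_*=e^{l\Psi_*}=\Phi_0(\lambda_0).$$
A Taylor expansion gives
$$\Phi_k(\tilde\lambda_k)/\Phi_*\to c_ke^{(Hw)_k},\qquad k=1,\dots,K.\tag{A.9}$$
Here $c_k>0$, and $H$ is lower triangular with $H_{kk}=\Psi_k'(\lambda_k)$. In particular $H$ is invertible.

*Step 3: mass at infinity.* Let $g=g^{(l)}$ be uniformly log-Lipschitz and let $s_l\to s$. We say that $g$ *has the limit $(g_\infty,\mu)$ at the exponent $s_l$* if $g\to g_\infty$ pointwise and
$$\mathcal M(g;s_l)\to\mathcal M(g_\infty;s)+\mu<\infty.$$
By (A.4), $g\le Ch^{s_l}$ in this case. Thus $\mu$ is the mass of $g(h)h^{-s_l-1}dh$ which escapes to infinity. Two rules hold.

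(a) If $s_l=\kappa$, then $\pi(g)\to\pi(g_\infty)+\kappa c_*\mu$.

To see this, put $\Delta(h)=\pi(h,\infty)-c_*h^{-\kappa}$. Integration by parts gives
$$\int_{(R,\infty)}g\,d\pi-\kappa c_*\int_R^\infty g(h)h^{-\kappa-1}dh=g(R)\Delta(R)+\int_R^\infty g'(h)\Delta(h)\,dh.$$
By (2) and (A.4) the right side tends to zero as $R\to\infty$, uniformly in $l$. On $[1,R]$ dominated convergence applies.

(b) If $x^{(l)}\to x>0$ and $s_l+x^{(l)}\le\kappa$, then $T_{x^{(l)}}g$ has the limit $(T_xg_\infty,\ \mu E[Z^xA^s])$ at the exponent $s_l+x^{(l)}$.

Here the pointwise limit follows by dominated convergence, since $EZ^\kappa<\infty$. For the mass, substitute $u=1+Ah$ to get
$$\mathcal M(T_xg;s+x)=\int_1^\infty g(u)u^{-s-1}\Big\{\Big(\frac u{u-1}\Big)^{s+1}E[Z^xA^s;\ A\le u-1]\Big\}du.$$
The factor in braces is bounded, because $A\ge\beta$. It tends to $E[Z^xA^s]$ as $u\to\infty$, uniformly over the exponents concerned. This proves (b).

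*Step 4: the induction.* Call a sequence $\lambda=\lambda(l)$ *$k$-admissible* if it equals $\tilde\lambda_k$ or converges to a point of $I$ larger than $\lambda_k$. In the second case $\Phi_*/\Phi_k(\lambda)\to0$ by (A.7). Write $\bar\lambda$ for the limit of $\lambda$, and put
$$D_k(\lambda)=\prod_{i=0}^kE[Z^{\lambda_i-\lambda_{i-1}}A^{\kappa+\lambda_{i-1}-\lambda}],\qquad \Gamma_k=\lim\pi(g_k)/\Phi_*,$$
with $D_{-1}=1$ and $\Gamma_{-1}=0$. We claim that, for every $k$-admissible $\lambda$, the function $\tilde g_k/\Phi_k(\lambda)$ has at the exponent $\kappa+\tilde\lambda_{k-1}-\lambda$ the limit
$$\Big(\Gamma_{k-1}\lim\frac{\Phi_*}{\Phi_k(\lambda)},\ \ D_{k-1}(\bar\lambda)\,\omega_j(\bar\lambda)\Big),\tag{A.10}$$
whose first component is a constant function.

Once (A.10) is known for $k$, rules (b) and (a) with $\lambda=\tilde\lambda_k$ show that $\Gamma_k$ exists and that
$$\Gamma_k=\Gamma_{k-1}E[X^{\lambda_k-\lambda_{k-1}}]+\kappa c_*D_k(\lambda_k)\,\omega_j(\lambda_k)\lim\frac{\Phi_k(\tilde\lambda_k)}{\Phi_*}.\tag{A.11}$$
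The first term is absent for $k=0$, and it is finite for $k\ge1$ since $\rho<\kappa$.

For $k=0$, (A.10) follows from (A.5), because $f_j$ is bounded and $\Phi_0(\lambda)\to\infty$.

Now let $k\ge1$, and write $g=g_{k-1}$, $U=U_{l_k}$ and $\Pi=\Pi_{l_k}$. Fix $\lambda'\in(\lambda_{k-1},\lambda_k)$, and put
$$s=\kappa+\tilde\lambda_{k-1}-\lambda,\qquad s'=\kappa+\tilde\lambda_{k-1}-\lambda'.$$
Both converge to points of $(\kappa-\rho,\kappa)$, and $0<s'-s<1$ for large $l$. Apply the induction hypothesis and (b) to the sequences $\lambda$, $\lambda'$ and $\tilde\lambda_{k-1}$. Together with (A.4) this gives
$$\frac{\mathcal M(g;s)}{\Phi_{k-1}(\lambda)}\to D_{k-1}(\bar\lambda)\omega_j(\bar\lambda),\qquad g(h)\le C\Phi_{k-1}(\lambda')h^{s'},\qquad g(h)\le C\Phi_*h^\kappa.\tag{A.12}$$
By (A.7) there is $\epsilon>0$ such that, for large $l$,
$$\Phi_{k-1}(\lambda')\Lambda(s')^{l_k}=\Phi_k(\lambda')\le\Phi_*e^{-3\epsilon l}.$$
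We split $\mathcal M(\tilde g_k;s)$ at $R=e^{\epsilon l}$.

*Small $h$.* We first show that
$$E[(U+\Pi h)^{s'}-U^{s'}]\le Cl^\kappa\Lambda(s')^{l_k}h^{s'},\qquad h\ge1.$$
For $s'\le1$ this is subadditivity. For $s'>1$ the difference is at most $C(\Pi^{s'}h^{s'}+\Pi hU^{s'-1})$, and by the choice of $\rho$,
$$E[\Pi U^{s'-1}]\le l_k^{s'-1}\sum_{i<l_k}\Lambda(s')^i\Lambda(1)^{l_k-i}\le l_k^{s'}\Lambda(s')^{l_k}.$$

By (A.4) and (A.12), $|g(u)-g(v)|\le C\Phi_{k-1}(\lambda')|u^{s'}-v^{s'}|$. Moreover $\pi(g)=Eg(U+\Pi h^*)$ for an independent $h^*\sim\pi$, whose $s'$-th moment is bounded. Hence
$$|\tilde g_k(h)-\pi(g)|\le C\Phi_*e^{-2\epsilon l}h^{s'}.$$
This proves the pointwise part of (A.10). Since $R^{s'-s}\le e^{\epsilon l}$, it also gives
$$\int_1^R\tilde g_k(h)h^{-s-1}dh=\pi(g)/s+o(\Phi_*).$$

*Large $h$.* Extend $g$ by zero to $(0,1)$. If $\Pi h\ge lU$, use the log-Lipschitz property. Otherwise use the last bound in (A.12). In both cases
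$$|g(U+\Pi h)-g(\Pi h)|\le Cl^{-1}g(\Pi h)+C\Phi_*(lU)^\kappa.$$
As $EU^\kappa\le l_k^{\kappa+1}$, the last term contributes $O(\Phi_*l^{2\kappa+1}R^{-s})=o(\Phi_*)$ to the integral over $(R,\infty)$. Furthermore,
$$\int_0^\infty Eg(\Pi h)\,h^{-s-1}dh=\Lambda(s)^{l_k}\mathcal M(g;s).$$
By (A.12), the part of this integral over $(0,R)$ is at most $C\Phi_k(\lambda')R^{s'-s}=o(\Phi_*)$.

Altogether,
$$\mathcal M(\tilde g_k;s)=\pi(g)/s+[1+O(l^{-1})]\,\Lambda(s)^{l_k}\mathcal M(g;s)+o(\Phi_*).$$
Dividing by $\Phi_k(\lambda)$ and using (A.12) proves (A.10).

*Step 5: the zero.* Iterating (A.11) and using (A.9), we obtain
$$\mathbf G(a(w))/\Phi_*\to c_0'\,\boldsymbol\omega(\lambda_0)+\sum_{k=1}^Kc_k'\,e^{(Hw)_k}\boldsymbol\omega(\lambda_k),\tag{A.13}$$
with positive scalars $c_k'$ which do not depend on $w$.

For complex $w$ we have $|G_j(a(w))|\le G_j(a(\operatorname{Re}w))$, and the right side is convex in $\operatorname{Re}w$. The left side of (A.13) is therefore locally uniformly bounded. Since $\mathbb R^K$ is a set of uniqueness, Montel's theorem extends (A.13) locally uniformly to $\mathbb C^K$.

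By (A.6), $\boldsymbol\omega(\lambda_0)=\sum_{k\ge1}t_k\boldsymbol\omega(\lambda_k)$ with all $t_k\ne0$. As $H$ is invertible, there is $w^*\in\mathbb C^K$ with $c_k'e^{(Hw^*)_k}=-c_0't_k$ for all $k$. The limit in (A.13) vanishes at $w^*$. Its Jacobian there is
$$-c_0'\,[\boldsymbol\omega(\lambda_1),\dots,\boldsymbol\omega(\lambda_K)]\operatorname{diag}(t_k)\,H,$$
which is invertible. By Lemma A.1, $\mathbf G(a(w))$ has a regular zero $w^{(l)}\to w^*$, and $\|\operatorname{Im}a(w^{(l)})\|_1=O(1/l)$. $\Diamond$

**Remark A.1.** *Every sequence $l\to\infty$ has a subsequence to which this proof applies, and $\Phi_*\to\infty$. Hence there is a constant $C_1$ such that, for all large $l$, some zero $a$ of $\mathbf G$ has the following properties. It satisfies (A.8), $L\le C_1l$, $\|a\|_1\le C_1$ and $\|\operatorname{Im}a\|_1\le C_1/l$. It has at most $C_1$ non-zero entries, and some $K\times K$ minor of its Jacobian has modulus at least one.*

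**Proof of Lemma 2.** All $G_j$ vanish at $w^*$, so $\nabla F_b=q_b\sum_jC_{bj}\nabla G_j$ there. The matrix $(C_{bj})_{b,j\le d}$ is diagonal, whence
$$\gamma_{bj}=\frac{q_bC_{bj}}{q_jC_{jj}}.$$
The factors depending only on $b$ or only on $j$ cancel in (4). By Table 1,
$$Q_1=1+\frac1\phi,\qquad Q_2=\frac{1+2\chi}{1+\chi},\qquad Q_3=\frac{\varrho}{2\phi\chi}.$$
Finally, $\chi-\phi=\alpha\operatorname{var}(Z)>0$ and $\varrho-\phi^2=\alpha^2\operatorname{var}(Z)$. $\Diamond$

**Proof of Theorem 2.** We argue along an arbitrary sequence of trends satisfying A1, which gives the uniformity.

*Selection of the slice.* Fix a slice, and let $\|\cdot\|$ be the supremum norm on $|w|\le3$. Integrating (A.3) over $|w|\le4$ and using the mean value inequality for holomorphic functions gives $\|\hat N-N\|=O_p(n^{-1/2})$. By Lemma 1 the $|\bar p_b|$ are bounded above and away from zero. So $\mathbf N=(N_0,\dots,N_d)'$ has the same regular zeros as $\mathbf G$.

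A regular zero is an isolated point of the analytic set $\{\mathbf G=0\}$, and the irreducible components of an analytic set are locally finite (Chirka, 1989, Section 5). Hence there are only finitely many regular zeros in $|w|\le2$.

Apply Lemma A.1 to $\mathbf N$ at a stable root, with $\Delta=1/(2\ln n)$. It yields a regular zero of $\mathbf G$ within $O_p(n^{-1/2}\ln n)$. By finiteness, this zero lies in $|w|\le1$ with probability tending to one.

Conversely, apply Lemma A.1 to $\hat{\mathbf N}$ at a regular zero of $\mathbf G$ in $|w|\le1$, with a fixed $\Delta$. It yields exactly one root in a fixed neighbourhood. This root lies within $O_p(n^{-1/2})$ and is therefore stable. With probability tending to one, the stable roots thus correspond one-to-one to the regular zeros of $\mathbf G$ in $|w|\le1$.

Some slice has exactly one such zero. To see this, take $a^*$ from Theorem 1 with $B\|\operatorname{Im}a^*\|_1<1$, and an affine map with $a(0)=a^*$ on which the zero is regular. Shrink its linear part until $0$ is the only zero in $|w|\le4$ and the constraints on a slice hold. Then approximate its coefficients by rational ones and use Lemma A.1.

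With probability tending to one, the algorithm therefore selects the first such slice of the list. This slice is non-random and does not depend on the trend.

*i) and ii).* By Lemmas 1 and 2, the denominators in (4) and (5) are bounded away from zero at $F=N$. By Lemma A.1 and the implicit function theorem, $\Theta$ is holomorphic and bounded by $C$ on a ball $\|F-N\|\le c$. Its first two derivatives are hence bounded on a smaller ball. Since $\Theta(N)=\theta$,
$$\hat\theta-\theta=\frac1{n-L-2}\sum_t\eta_t+O_p(n^{-1}),\qquad \eta_t=\operatorname{Re}\Theta'(N)Y_t.$$
The system $N+uEY_t$ has the form required in Lemma 2, with $q_b=\bar p_b+up_{b,t}$. Thus $\Theta(N+uEY_t)=\theta$ for small $u$, and so $E\eta_t=0$ for every $t$.

Put $\eta_t^{(M)}=\operatorname{Re}\Theta'(N)Y_t^{(M)}$. By (A.2),
$$\|\eta_t\|_{L^p}\le C,\qquad \|\eta_t-\eta_t^{(M)}\|_{L^p}\le Ce^{-cM}.$$
The lag-$k$ covariances of $\eta_t$ are therefore $O(e^{-ck})$. So $\Sigma_n=\operatorname{var}(n^{-1/2}\sum_t\eta_t)$ is bounded, which proves i).

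The lag-$k$ covariances of $\eta_t-\eta_t^{(M)}$ are $O(e^{-c\max(k,M)})$. Hence the variance of $n^{-1/2}\sum_t(\eta_t-\eta_t^{(M)})$ is $O(Me^{-cM})$.

For a centered triangular array with a fixed range of dependence and bounded $p$-th moments, $p>2$, the normalized sums are asymptotically normal whenever their variances converge (Berk, 1973; a zero limit is trivial). Apply this along subsequences to linear combinations of the components of $\eta_t^{(M)}-E\eta_t^{(M)}$, and let $M\to\infty$. This proves ii).

*iii).* We have $|\hat\eta_t-\eta_t|\le C\|\hat N-N\|\,\|Y_t\|$. Replacing $\hat\eta_t$ by $\eta_t^{(M_n)}$ thus changes $\hat\Sigma_n$ by $O_p(M_nn^{-1/2}+M_ne^{-cM_n})$. The mean of the resulting matrix is $\Sigma_n+o(1)$, by the covariance bounds above.

For each lag, the products of the $\eta_t^{(M_n)}$ are bounded in $L^{p/2}$ and split into $O(\ln n)$ classes of independent variables. Independent centered variables $S_i$ satisfy $E|\sum S_i|^{p/2}\le2\sum E|S_i|^{p/2}$ (von Bahr and Esseen, 1965). So each of the $O(\ln n)$ lags deviates from its mean by $O_p\{(\ln n/n)^{1-2/p}\}$, and iii) follows. $\Diamond$

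**Proof of Theorem 3.** i) By enlarging $B_n$ we may assume that $B_n\to\infty$. Put
$$k_n=\min\{\ln\ln n,\ (\ln n/B_n)^{1/3}\},\qquad L=\lceil k_nB_n\rceil.$$
Then $k_n\to\infty$ and $Lk_n=o(\ln n)$. Let $\mathcal A_n$ be the compact set of those $a\in\mathbb C^L$ which satisfy (A.8), $\|a\|_1\le k_n$ and $B_n\|\operatorname{Im}a\|_1\le1$, and which have at most $k_n$ non-zero entries.

A point of $\mathcal A_n$ stays in $\Omega_L$ if at most $k_n+3$ entries are changed by less than $1/\{50(k_n+3)\}$ each. At all these points $\Xi=n^{o(1)}$. Apply (A.3) and Cauchy's estimates in $L^2$-form on such polydiscs. The number of coordinate subspaces is at most $L^{k_n+3}=n^{o(1)}$, and the volume ratios are $k_n^{O(k_n)}=n^{o(1)}$.

Hence, with probability tending to one, $\hat N_b-N_b$ and its first partial derivatives are at most $n^{-1/2+o(1)}$ on $\mathcal A_n$. By (A.1) and Lemma 1, the functions $G_j$, $\bar p_b$, $1/\bar p_b$ and their first partial derivatives are at most $n^{o(1)}$ there.

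Choose $a\in\mathcal A_n$ and $K$ coordinates, with respect to which $\nabla$ is taken, so as to maximize
$$\frac{|\det\nabla\hat{\mathbf N}(a)|}{n^{-1/2}+|\hat{\mathbf N}(a)|}.$$
Define $\tilde\theta$ as the real part of (5), computed from the gradients $\nabla\hat N_b$ at this point.

The zero in Remark A.1 with $l=\lceil C_1B_n\rceil$, padded with zero entries, belongs to $\mathcal A_n$ for large $n$. The maximum is therefore at least $n^{1/2-o(1)}$. Since the numerator is at most $n^{o(1)}$, the maximizer satisfies
$$|\det\nabla\hat{\mathbf N}|\ge n^{-o(1)},\qquad |\mathbf G|\le n^{-1/2+o(1)}.$$
Differentiating (3) now gives
$$\nabla\hat N_b=\sum_j\frac{\bar p_bC_{bj}}{\bar p_jC_{jj}}\nabla\hat N_j+O(n^{-1/2+o(1)}).$$
So the computed $\gamma_{bj}$ differ from these coefficients by at most $n^{-1/2+o(1)}$. The coefficients occurring in (4) have modulus at least $n^{-o(1)}$, and i) follows as in Lemma 2.

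ii) Let $X_t$ and $X_t^*$ be independent squared GARCH processes with the two pairs of coefficients. Let $S_t$ be i.i.d. symmetric signs, independent of both, and put $r_t=S_t(X_tX_t^*)^{1/2}$.

Given $X^*$, this series follows (1) with the first pair and $m_t=\ln X_t^*$. Given $X$, it follows (1) with the second pair and $m_t=\ln X_t$. The same law is thus a mixture under both hypotheses.

For small $s>0$ we have $E(X^s+X^{-s})<\infty$, and likewise for $X^*$. By Markov's inequality, both trends are bounded by $(2/s)\ln n$ with probability tending to one. The worst-case error probabilities of any test therefore add up to at least $1-o(1)$.

iii) Here $z_-\le X_t\le z_+/(1-\alpha z_+-\beta)$, and similarly for $X_t^*$. The two trends constructed in ii) are then bounded by a constant, and the same argument applies. $\Diamond$
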